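# Optimality of Weyl's bounds and the complexity of intermediate eigenvalues of symmetric interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the entries of a symmetric matrix range over intervals, so does its $k$th largest eigenvalue. Weyl's inequality places each endpoint of this range in a window whose width is the spectral radius of the radius matrix. We prove that if $k$ is part of the input and P ≠ NP, then no polynomial time algorithm shrinks this window by a constant factor on all instances. For fixed $k\ge2$, the two endpoints behave in opposite ways. The decision problem for the upper endpoint is NP-complete, and under the Exponential Time Hypothesis its window cannot be reduced in polynomial time to any fixed fraction below $1-1/\sqrt k$. The decision problem for the lower endpoint is complete for the existential theory of the reals, yet its window can be shrunk by every constant factor in polynomial time.

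**Keywords:** Interval matrix, Intermediate eigenvalue, Weyl's inequality, Inapproximability, Approximation scheme, Existential theory of the reals

**MSC:** 15A18, 65G40, 68Q17

## 1 Introduction

This paper asks how accurately an efficient algorithm can enclose the eigenvalues of a symmetric interval matrix. Enclosure methods are usually designed for the whole spectrum, whereas complexity results have concentrated on its two extreme points.

We begin with notation. For symmetric $A^c,A^\Delta\in\mathbb R^{n\times n}$ with $A^\Delta\ge0$, the symmetric interval matrix with center $A^c$ and radius $A^\Delta$ is
$$\mathbf A^S:=\{A^c+B:\ B=B^T,\ |B|\le A^\Delta\},$$
where inequalities and absolute values are entrywise. Eigenvalues are ordered as $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. The $k$th one ranges over the interval with endpoints
$$\underline\lambda_k=\underline\lambda_k(\mathbf A^S):=\min_{A\in\mathbf A^S}\lambda_k(A),\qquad \overline\lambda_k=\overline\lambda_k(\mathbf A^S):=\max_{A\in\mathbf A^S}\lambda_k(A).$$
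Statements about indices counted from the top carry over to indices counted from the bottom, because
$$\underline\lambda_k(\mathbf A^S)=-\overline\lambda_{n+1-k}(-\mathbf A^S).\tag{1}$$

We write $E$ for the all-ones matrix, $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. Projectors are always orthogonal. A sign vector is a vector with entries $\pm1$.

The standard enclosure is a consequence of Weyl's inequality; see [1, 2].

**Theorem 1.1.** *For every $k$,*
$$\lambda_k(A^c)-\rho(A^\Delta)\le\underline\lambda_k\le\lambda_k(A^c)\le\overline\lambda_k\le\lambda_k(A^c)+\rho(A^\Delta).$$

Methods based on interlacing [2] and filtering [3] are tighter on many instances. Hertz [4] expressed $\overline\lambda_1$ and $\underline\lambda_n$ as optima over sign vectors. Hladík, Daney and Tsigaridas [5] treated all boundary points of the union of the eigenvalue ranges, and left the characterization of the other endpoints open. The closest complexity results are the following.

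- Computing $\overline\lambda_1$ or $\underline\lambda_n$ is NP-hard [6].
- Hladík [7] measured the error for these two endpoints in multiples of $\rho(A^c)+\rho(A^\Delta)$, calling it the mid+rad error. He proved that error $1/(16n^4)$ is NP-hard and that Theorem 1.1 gives error $1/2$.
- For the same two endpoints, the window of Theorem 1.1 can be shrunk by a constant factor. This follows from the matrix cube theorem of Ben-Tal and Nemirovski [8]. Its constant $\pi/2$ is known to be optimal for the closely related little Grothendieck problem [9].
- Deciding whether an interval matrix contains a matrix of rank at most one is NP-hard [10]. By the Jordan–Wielandt transformation, computing $\underline\lambda_2$ is NP-hard as well.

Our main result, Theorem 2.3, is that Theorem 1.1 is optimal for the spectrum as a whole: it is NP-hard to tell whether an eigenvalue attains Weyl's upper bound exactly or can hardly be increased at all. We then examine what changes when $k$ is fixed.

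The table summarizes the results. Errors are constants, measured in multiples of $\rho(A^\Delta)$. The exact problems ask whether $\overline\lambda_k\ge t$ and whether $\underline\lambda_k\le t$, for a given rational $t$.

| endpoint | exact problem | hard with error | polynomial with error |
|---|---|---|---|
| $\overline\lambda_k$ or $\underline\lambda_k$, $k$ in the input | $\exists\mathbb R$-complete | $<1/2$ (if P ≠ NP) | $>1/2$ |
| $\overline\lambda_k$, fixed $k\ge2$ | NP-complete | $<\frac12(1-1/\sqrt k)$ (under ETH) | $>1/2$ |
| $\underline\lambda_k$, fixed $k\ge2$ | $\exists\mathbb R$-complete | no positive constant | $>0$ |

Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to real solvability of polynomial systems. We use the Exponential Time Hypothesis (ETH) in the form that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$; see [11].

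**Assumption.** The data are rational, $A^\Delta\ne0$, and running times refer to the Turing model. We use the standard facts that spectral decompositions of rational symmetric matrices, and the bounded convex programs arising below, can be approximated to a prescribed precision in polynomial time; for the latter see [12].

## 2 Radius approximation error

Adding a multiple of $I$ to $A^c$ does not change the problem, so we use an error measure invariant under such shifts. The mid+rad error is treated in Corollary 2.6.

**Definition 2.1.** A number $\lambda^0$ approximates $\lambda$ with *radius error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon\rho(A^\Delta)$.

**Theorem 2.2.** *All endpoints $\underline\lambda_k,\overline\lambda_k$ can be computed in polynomial time with any fixed radius error greater than $1/2$.*

*Proof.* Evaluate $\lambda_k(A^c)\pm\frac12\rho(A^\Delta)$ with sufficient precision and apply Theorem 1.1. □

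**Theorem 2.3.** *Fix $\varepsilon\in(0,1)$. Consider inputs $(\mathbf A^S,k)$ in which $A^c$ and $A^\Delta$ are projectors and $\lambda_k(A^c)=\rho(A^\Delta)=1$, so that Theorem 1.1 gives $\overline\lambda_k\in[1,2]$. It is NP-hard to distinguish $\overline\lambda_k=2$ from $\overline\lambda_k\le1+\varepsilon$.*

The proof needs three tools. The first translates the eigenvalue problem into a question about subspaces.

Split the coordinates of $\mathbb R^n$ into blocks of size $m$. For a block $b$, let $u_b$ and $X_{bb}$ denote the corresponding subvector and principal submatrix. Let $H\subseteq\mathbb R^n$ be a subspace of dimension at least $k$, with projector $P$. For $s\ge1$, put
$$A^c:=sP,\qquad A^\Delta:=\bigoplus_b\tfrac1mE.\tag{2}$$
Then $\lambda_k(A^c)=s$ and $\rho(A^\Delta)=1$. Define
$$\Phi:=\max_X\ \frac1k\sum_b\|X_{bb}\|_F,$$
where $X$ runs over the projectors onto $k$-dimensional subspaces of $H$.

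**Lemma 2.4.** *The interval matrix (2) has the following properties.*

*(i) Suppose there are sign vectors $z_b\in\mathbb R^m$ and a $k$-dimensional subspace $U\subseteq H$ such that $u_b$ is a multiple of $z_b$ for all $u\in U$ and all $b$. Then $\overline\lambda_k=s+1$.*

*(ii) $\overline\lambda_k\le s+2\sqrt\Phi$.*

*(iii) $\overline\lambda_k\le s+\Phi+2/\sqrt s$.*

*Proof.* For (i), take $B:=\bigoplus_b\frac1mz_bz_b^T$. Then $|B|=A^\Delta$ and $(sP+B)u=(s+1)u$ for all $u\in U$. Hence $\overline\lambda_k\ge s+1$, and Theorem 1.1 gives equality.

For (ii) and (iii), let $sP+B$ attain $\overline\lambda_k=s+\beta$. We may assume $\beta>0$. The matrix $B$ is block diagonal with $\|B_{bb}\|_F\le1$, so $\|B\|\le1$. Let $Y$ be spanned by $k$ leading eigenvectors of $sP+B$. Write a unit vector $y\in Y$ as $u+w$ with $u=Py$. Then $y^TBy\ge\beta+s\|w\|^2$. Since $w^TBw\le s\|w\|^2$ and $y^TBy\le1$, we obtain
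$$\beta\le u^TBu+2w^TBu,\qquad\|w\|\le1/\sqrt s.\tag{3}$$
In particular $u\neq0$, so $U:=PY$ has dimension $k$. Let $X$ be its projector.

By (3), $\beta\le\|u+2w\|\,\|Bu\|\le2\|Bu\|$. As $\|u\|\le1$, it follows that $u^TB^2u\ge\frac14\beta^2\|u\|^2$ throughout $U$. Therefore
$$\tfrac14k\beta^2\le\operatorname{tr}(B^2X)\le\sum_b\|B_{bb}^2\|_F\|X_{bb}\|_F\le k\Phi,$$
which is (ii).

In (iii) we may assume $\beta>2/\sqrt s$. Then (3) gives $u^TBu\ge(\beta-2/\sqrt s)\|u\|^2$ throughout $U$. Hence $k(\beta-2/\sqrt s)\le\operatorname{tr}(BX)\le k\Phi$. □

The second tool is limited independence. For every $N$, one can construct in time polynomial in $N$ a multiset $\Omega\subseteq\{\pm1\}^N$ in which any four coordinates are independent and uniform [13]. Let $\mathbb E$ denote the average over $\sigma\in\Omega$. Then $\mathbb E\,\sigma\sigma^T=I$, and every $K\in\mathbb R^{N\times N}$ satisfies
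$$\mathbb E(\sigma^TK\sigma)^2=(\operatorname{tr}K)^2+\sum_{i<j}(K_{ij}+K_{ji})^2\le(\operatorname{tr}K)^2+2\|K\|_F^2.\tag{4}$$

The third tool is *label cover*. An instance consists of

- a simple bipartite graph with parts $V,W$ and no isolated vertices, in which all $v\in V$ have the same degree $d$;
- finite label sets $\Sigma,\Gamma$, and a map $\pi_{vw}\colon\Sigma\to\Gamma$ for each edge $vw$.

Labelings $\ell\colon V\to\Sigma$ and $r\colon W\to\Gamma$ satisfy the edge $vw$ if $\pi_{vw}(\ell(v))=r(w)$. The *value* is the largest fraction of edges that can be satisfied simultaneously. The instance is *$\delta$-smooth* if, for each $v\in V$, any two distinct labels have the same image under $\pi_{vw}$ for at most $\delta d$ neighbors $w$. The next lemma is known, and we include its short derivation.

**Lemma 2.5.** *For every fixed $\delta>0$, it is NP-hard to distinguish $\delta$-smooth instances of value $1$ from $\delta$-smooth instances of value at most $\delta$.*

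*Proof.* Without smoothness, this follows from the PCP theorem [14] and parallel repetition [15] of the clause–variable game. Smoothness is obtained as in Khot [16].

Put $T:=\lceil1/\delta\rceil$, and take left vertices $V^T$ with labels $\Sigma^T$. For each $i\le T$ and each neighbor $w$ of $v_i$, join $(v_1,\dots,v_T)$ to the tuple in which $v_i$ is replaced by $w$. The map on this edge applies $\pi_{v_iw}$ to the $i$th label and copies the other labels.

Label tuples that differ in position $j$ can collide only when $i=j$, which gives smoothness. Value $1$ is preserved by labeling coordinatewise. Fixing $i$ and the other $T-1$ vertices partitions the new edges into copies of the original graph. On each copy, the $i$th labels form a labeling of the original instance. Thus the value does not increase. □

*Proof of Theorem 2.3.* Choose $\eta\in(0,1)$ with $2(\sqrt{2\eta}+\eta)^{1/2}\le\varepsilon$. Take an instance from Lemma 2.5 with $\delta:=\eta^2/2$.

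*Construction.* Put $k:=|V|$ and $J:=V\times\Sigma$. For $w\in W$ and $r\in\Gamma$, let
$$C_{wr}:=\{(v,\ell)\in J:\ vw\text{ is an edge and }\pi_{vw}(\ell)=r\}.$$
For fixed $w$ these sets are disjoint. Every $j\in J$ belongs to exactly $d$ of the sets $C_{wr}$.

Let $m$ be the least power of two with $m\ge|\Gamma|$. Using a Sylvester–Hadamard matrix, choose orthonormal vectors $h_r\in\{\pm1/\sqrt m\}^m$ for $r\in\Gamma$. Let $\Omega\subseteq\{\pm1\}^J$ be four-wise independent. The blocks are indexed by $W\times\Omega$. Define $F\colon\mathbb R^J\to\mathbb R^n$ by
$$(Fa)_{(w,\sigma)}:=\frac1{\sqrt{d|\Omega|}}\sum_{r\in\Gamma}\Big(\sum_{j\in C_{wr}}\sigma_ja_j\Big)h_r.$$
This is an isometry, since $\|Fa\|^2=\frac1d\sum_{w,r}\sum_{j\in C_{wr}}a_j^2=\|a\|^2$.

Let $H$ be the range of $F$, and use (2) with $s=1$. The projector $P=FF^T$ is rational, because $\sqrt{md|\Omega|}\,F$ is an integer matrix. The construction takes polynomial time.

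*Value $1$.* Let $\ell(\cdot),r(\cdot)$ satisfy all edges. If $a$ is supported on the $k$ coordinates $(v,\ell(v))$, then $(Fa)_{(w,\sigma)}$ is a multiple of $h_{r(w)}$. Lemma 2.4(i) gives $\overline\lambda_k=2$.

*Value at most $\delta$.* A projector onto a $k$-dimensional subspace of $H$ has the form $FXF^T$, where $X$ is a projector of rank $k$ on $\mathbb R^J$. Put
$$x_j:=X_{jj},\qquad p_{wr}:=\sum_{j\in C_{wr}}x_j,\qquad t_w:=\sum_rp_{wr}.$$
Then $0\le x_j\le1$, $\sum_jx_j=k$ and $\sum_wt_w=dk$. For each $w$, choose $r(w)$ maximizing $p_{wr}$.

The diagonal block $(w,\sigma)$ of $FXF^T$ has Frobenius norm $\|G^{w\sigma}\|_F/(d|\Omega|)$, where
$$G^{w\sigma}_{rr'}:=\sum_{i\in C_{wr}}\sum_{j\in C_{wr'}}\sigma_i\sigma_jX_{ij}.$$
Apply (4) to each entry. The trace term is $p_{wr}$ if $r=r'$, and zero otherwise. The squared Frobenius norms add up to at most $t_w$, since $\sum_{j\in J}X_{ij}^2=x_i$. Thus
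$$\mathbb E\|G^{w\sigma}\|_F^2\le\sum_rp_{wr}^2+2t_w\le t_wp_{w,r(w)}+2t_w.$$
By the Cauchy–Schwarz inequality, first over $\sigma$ and then over $w$,
$$\frac1k\sum_b\|(FXF^T)_{bb}\|_F\le\Big(\frac1{dk}\sum_wp_{w,r(w)}\Big)^{1/2}+\Big(\frac{2|W|}{dk}\Big)^{1/2}.\tag{5}$$
Any labeling of $V$ can be extended so that one edge at each $w$ is satisfied. Hence $|W|\le\delta dk$, and the last term of (5) is at most $\eta$.

For $j=(v,\ell)$, let $\alpha_j$ be the fraction of neighbors $w$ of $v$ with $\pi_{vw}(\ell)=r(w)$. Then $\sum_wp_{w,r(w)}=d\sum_jx_j\alpha_j$. Call the label $\ell$ *heavy* at $v$ if $\alpha_{(v,\ell)}\ge\eta$. Assigning a heavy label wherever there is one shows that at most $\delta k/\eta=\eta k/2$ vertices have heavy labels.

Suppose that $v$ has $N\geq1$ heavy labels, and let $S\ge N\eta$ be the sum of their $\alpha$-values. Let $g(w)$ count the heavy labels mapped to $r(w)$. Averaging over the neighbors $w$ of $v$ and using smoothness, we get
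$$S^2=(\operatorname{avg}g)^2\le\operatorname{avg}(g^2)\le S+\delta N^2\le S+S^2/2.$$
So $S\le2$. The heavy labels therefore contribute at most $\eta k$ to $\sum_jx_j\alpha_j$. The other labels contribute at most $\eta\sum_jx_j=\eta k$.

Now (5) gives $\Phi\le\sqrt{2\eta}+\eta$, and Lemma 2.4(ii) gives $\overline\lambda_k\le1+\varepsilon$. □

Smooth label cover was used for geometric optimization over subspaces in [9, 17]. In the reduction above, the requirement of $k$ orthogonal eigenvectors forces a solution to spread over many vertices, and the signs suppress the gain from superposing labels.

**Corollary 2.6.** *Let $k$ be part of the input and assume P ≠ NP. Then neither $\overline\lambda_k$ nor $\underline\lambda_k$ can be computed in polynomial time with a fixed radius error below $1/2$, or with a fixed mid+rad error below $1/3$.*

*Proof.* An approximation of $\overline\lambda_k$ with absolute error $\varepsilon'<1/2$ separates the two cases of Theorem 2.3 when $\varepsilon<1-2\varepsilon'$. This proves the claim for the radius error. Replacing the center $P$ by $P-\frac12I$ preserves the gap and makes $\rho(A^c)+\rho(A^\Delta)=3/2$, which proves the claim for the mid+rad error. For $\underline\lambda_k$, use (1). □

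Weyl's bound for singular values is optimal in the same sense. Let $\overline\sigma_k$ be the largest value of the $k$th singular value over all matrices $A$ with $|A-A^c|\le A^\Delta$, symmetric or not. It lies in $[\sigma_k(A^c),\sigma_k(A^c)+\|A^\Delta\|]$.

**Corollary 2.7.** *With $k$ in the input, it is NP-hard to approximate $\overline\sigma_k$ within $\varepsilon\|A^\Delta\|$, for every fixed $\varepsilon<1/2$.*

*Proof.* Replace the center $P$ in Theorem 2.3 by $cI+P$, where $c\ge1$, and let $\overline\lambda_k$ refer to the original instance. Symmetric members show that $\overline\sigma_k\ge c+\overline\lambda_k$. An arbitrary member is $cI+G$ with $\|G\|\le2$ and $\frac12(G+G^T)\in\mathbf A^S$. Expanding $(cI+G)^T(cI+G)$ gives $\overline\sigma_k^{\,2}\le c^2+2c\overline\lambda_k+4$. Hence $\overline\sigma_k\le c+\overline\lambda_k+2/c$, and it suffices to take a large constant $c$. □

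## 3 Upper endpoints of a fixed index

In Theorem 2.3, the index grows with the instance. Under ETH, almost the same gap occurs for a large constant index.

**Theorem 3.1.** *Assume ETH, and fix $k\ge2$ and $0<\varepsilon<1-1/\sqrt k$. No polynomial time algorithm distinguishes*
$$\overline\lambda_k=\lambda_k(A^c)+\rho(A^\Delta)\qquad\text{from}\qquad\overline\lambda_k\le\lambda_k(A^c)+\big(1/\sqrt k+\varepsilon\big)\rho(A^\Delta).$$
*In particular, $\overline\lambda_k$ cannot be computed in polynomial time with a fixed radius error below $\frac12(1-1/\sqrt k)$.*

We reduce from the problem of finding a rank-one matrix in a subspace. Its hardness is due to Harrow and Montanaro [18], building on Aaronson et al. [19]. We need the rank-one matrix to have entries $\pm1$, so we prove the required version along their lines.

**Lemma 3.2.** *Fix $\delta>0$. From a 3-CNF formula with $\nu$ clauses, one can compute in time $2^{o(\nu)}$ a rational basis of a subspace $\mathcal W\subseteq\mathbb R^{m\times m}$, where $m=2^{o(\nu)}$, with the following properties.*

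*(i) If the formula is satisfiable, then $xx^T\in\mathcal W$ for some sign vector $x$.*

*(ii) Otherwise, $\|M\|\le\delta\|M\|_F$ for all $M\in\mathcal W$.*

*Proof.* We work with complex spaces defined by rational equations, and take real points at the end. Inner products are conjugate linear in the first argument.

*Step 1: a subspace of vectors.* By Dinur's PCP theorem [20], we may pass to a formula with $p\le\nu(\log\nu)^{O(1)}$ clauses, each with three literals. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least $c_0p$ clauses, where $c_0\in(0,1)$ is an absolute constant.

Introduce an unknown $\xi_0$, an unknown $\xi_i$ for each variable, and two unknowns $s,s'$ for each clause. For each clause impose
$$\ell_1+\ell_2+\ell_3=\xi_0+s+s',$$
where each $\ell_j$ is $\xi_i$ or $-\xi_i$ according to the literal. Listing the six terms of every equation maps the solutions onto a subspace $L\subseteq\mathbb C^q$, with $q=6p$.

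A satisfying assignment yields a sign vector in $L$: take $\xi_0=1$ and encode truth by $1$. In the unsatisfiable case, we claim that with $c:=c_0/54$,
$$\|u-z\|^2\ge cq\qquad\text{for all }u\in L,\ z\in\{\pm1\}^q.\tag{6}$$
It suffices to consider real $u$. Declare variable $i$ true when $\xi_i\xi_0>0$. Suppose that all six coordinates of a clause differ from those of $z$ by less than $1/3$. Then their signs satisfy the clause equation, because the discrepancy is an even integer of absolute value below $2$. So some literal has the sign of $\xi_0$, and the clause is satisfied. Each violated clause thus contributes at least $1/9$ to $\|u-z\|^2$, which proves (6).

*Step 2: a subspace of tensors.* Let $T:=\lceil C\sqrt q\rceil$, with a large constant $C$ depending only on $c$. Let $\mathcal W_0$ consist of the symmetric tensors $w\in L^{\otimes T}$ for which $w_{i,i,i_3,\dots,i_T}$ does not depend on $i$. For every sign vector $z\in L$, we have $z^{\otimes T}\in\mathcal W_0$.

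In the unsatisfiable case, we claim that
$$|\langle w,u_1\otimes\dots\otimes u_T\rangle|^2\le\tfrac12\tag{7}$$
for all unit $w\in\mathcal W_0$ and unit $u_1,\dots,u_T\in\mathbb C^q$. By projecting, we may restrict the $u_i$ to $L$. By Banach's theorem [21, 22], the maximum for a symmetric tensor is attained with all $u_i$ equal to one unit vector $u\in L$.

From now on $u_i$ denotes the $i$th coordinate of $u$. After multiplying $u$ by a phase, we have $\mu:=\frac1q\sum_iu_i^2\ge0$. Put $\tau:=\sum_i|u_i^2-\mu|$, so that $q\mu\ge1-\tau$. Choose signs $z_i$ with $|u_i-\sqrt\mu z_i|\le|u_i+\sqrt\mu z_i|$. By (6),
$$\tau\ge\|u-\sqrt\mu z\|^2\ge cq\mu\ge c(1-\tau),$$
and hence $\tau\ge c/2$.

Choose unimodular $\theta_i$ with $u_i^2-\mu=\theta_i|u_i^2-\mu|$. Let $Q\in\mathbb C^q\otimes\mathbb C^q$ be diagonal with entries $\theta_i-\frac1q\sum_j\theta_j$. Then $\operatorname{tr}Q=0$, $|Q_{ii}|\le2$, $\|Q\|_F^2\le q$ and $\langle u\otimes u,Q\rangle=\tau$. Consequently
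$$Q=\tau\,u\otimes u+u\otimes b+b\otimes u+Q',$$
where $b\perp u$, $\|b\|\le2$, $Q'\in u^\perp\otimes u^\perp$ and $\|Q'\|_F^2\le q$.

Let $Z$ be the average of the $\binom T2$ tensors that have $Q$ in two positions and $u$ in all others. Since $\operatorname{tr}Q=0$, the definition of $\mathcal W_0$ gives $w\perp Z$. The difference $Z-\tau u^{\otimes T}$ is an orthogonal sum of $T$ terms containing $b$, each with coefficient $2/T$, and $\binom T2$ terms containing $Q'$, each with coefficient $1/\binom T2$. Therefore
$$\tau^2|\langle w,u^{\otimes T}\rangle|^2\le\|Z-\tau u^{\otimes T}\|^2\le\frac{16}T+\frac q{\binom T2}.$$
For large $C$, this gives (7).

*Step 3: a subspace of matrices.* Put $\mathcal H:=(\mathbb C^q)^{\otimes T}$. Let $\Pi$ be the projector on $\mathcal H\otimes\mathcal H$ that symmetrizes each of the $T$ pairs of corresponding factors. Let $\mathcal W_1$ be the intersection of $\mathcal W_0\otimes\mathcal W_0$ with the range of $\Pi$.

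Put $\kappa:=1-11/1024$ and fix $r\geq1$ with $\kappa^r\le\delta^2$. Regard $\mathcal W_1^{\otimes r}$ as a subspace of $\mathcal H^{\otimes r}\otimes\mathcal H^{\otimes r}$, and let $\mathcal W$ consist of its real points. These are matrices of order $m=q^{Tr}=2^{O(\sqrt q\log q)}=2^{o(\nu)}$. Linear algebra gives a rational basis in time polynomial in $m$. Property (i) holds with $x=z^{\otimes Tr}$.

For (ii), we use the product test theorem [18, Theorem 1]. It states that $\|\Pi(w\otimes w)\|^2\le1-\frac{11}{512}\epsilon$ if the largest squared overlap of a unit tensor $w$ with a unit product tensor is $1-\epsilon$. By (7), this bound is at most $\kappa$ for all unit $w\in\mathcal W_0$. By [18, Lemma 2], $\|\Pi(w\otimes w')\|^2$ is the average, over all subsets of the $T$ factors, of the inner product of the corresponding partial traces of $ww^*$ and $w'w'^*$. The Cauchy–Schwarz inequality thus gives $\|\Pi(w\otimes w')\|^2\le\kappa$ for all unit $w,w'\in\mathcal W_0$.

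Let $P_0$ be the projector onto $\mathcal W_0$, and put $N:=(P_0\otimes P_0)\Pi(P_0\otimes P_0)$. We have shown that
$$\langle x\otimes y,N^{\otimes t}(x\otimes y)\rangle\le\kappa^t\|x\|^2\|y\|^2\qquad(x,y\in\mathcal H^{\otimes t})\tag{8}$$
holds for $t=1$. We extend it to all $t$ by induction, as in [18].

The symmetrizer of $\mathbb C^q\otimes\mathbb C^q$ is a nonnegative combination of operators $aa^*\otimes aa^*$. Hence $N=\sum_ja_ja_j^*\otimes a_ja_j^*$ for suitable $a_j\in\mathcal H$. Let $x_j,y_j$ be the contractions of $x,y$ with $a_j$ in the first factor. The left side of (8) equals
$$\sum_j\langle x_j\otimes y_j,N^{\otimes(t-1)}(x_j\otimes y_j)\rangle\le\kappa^{t-1}\sum_j\|x_j\|^2\|y_j\|^2.$$
The last sum is $\langle x\otimes y,(N\otimes I)(x\otimes y)\rangle$. Expanding $x$ and $y$ in an orthonormal basis of the remaining factors and using the case $t=1$ bounds it by $\kappa\|x\|^2\|y\|^2$. This proves (8).

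Finally, $N^{\otimes r}$ is positive semidefinite and fixes $\mathcal W_1^{\otimes r}$ pointwise, so it dominates the projector onto that space. By (8), $|x^TMy|^2\le\kappa^r\|M\|_F^2$ for all $M\in\mathcal W$ and all real unit $x,y$. □

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $\delta:=\varepsilon/4$. If $\mathcal W=\{0\}$, the formula is unsatisfiable, so assume otherwise. Let $\mathcal M$ be the space of $m\times km$ matrices $M=(M_1\ \cdots\ M_k)$ with all $M_i\in\mathcal W$, equipped with the Frobenius norm.

Take a four-wise independent $\Omega\subseteq\{\pm1\}^{km}$. Index the blocks by $\Omega$, and define
$$(FM)_\sigma:=M\sigma/\sqrt{|\Omega|}.$$
This is an isometry, and its range $H$ has a rational basis and dimension at least $k$. Use (2) with $s:=\lceil\delta^{-2}\rceil$. The construction takes time $2^{o(\nu)}$.

If the formula is satisfiable, the matrices $(c_1xx^T\ \cdots\ c_kxx^T)$ form a $k$-dimensional subspace of $\mathcal M$. Every block of their images is a multiple of the sign vector $x$. By Lemma 2.4(i), $\overline\lambda_k=s+1$.

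If the formula is unsatisfiable, every $M\in\mathcal M$ satisfies $\|M\|^2\le\sum_i\|M_i\|^2\le\delta^2\|M\|_F^2$. Let $M^1,\dots,M^k\in\mathcal M$ be orthonormal, and let $X$ project onto the span of their images. Then $\|X_{\sigma\sigma}\|_F=\|G^\sigma\|_F/|\Omega|$, where $G^\sigma$ is the Gram matrix
$$G^\sigma_{ij}=\sigma^TK^{ij}\sigma,\qquad K^{ij}:=(M^i)^TM^j.$$
The trace of $K^{ij}$ is $1$ if $i=j$ and $0$ otherwise, and $\|K^{ij}\|_F\le\delta$. By (4), $\mathbb E\|G^\sigma\|_F^2\le k+2k^2\delta^2$. Hence $\Phi\le1/\sqrt k+2\delta$, and Lemma 2.4(iii) gives $\overline\lambda_k\le s+1/\sqrt k+\varepsilon$.

A polynomial time algorithm separating the two cases would therefore decide satisfiability in time $2^{o(\nu)}$. □

## 4 Exact computation

For a fixed index, the upper endpoint is attained on a face of $\mathbf A^S$ of bounded dimension. This gives short certificates.

**Theorem 4.1.** *The value $\overline\lambda_k$ is attained at a matrix in which at most $\binom{k+1}2-1$ entries on or above the diagonal lie strictly inside their intervals. For every fixed $k\ge1$, deciding whether $\overline\lambda_k\ge t$ is NP-complete.*

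*Proof.* Put $p:=\binom{k+1}2-1$. Let $A^*$ attain $\overline\lambda_k$, and let the columns of $U$ be $k$ orthonormal leading eigenvectors of $A^*$. The condition that $U^T(A-A^*)U$ be a multiple of $I$ cuts a nonempty polytope out of the box $\mathbf A^S$ by $p$ linear equations. Take a vertex $A$ of this polytope maximizing $\operatorname{tr}(U^TAU)$. At most $p$ of its coordinates lie strictly inside their intervals. Also $U^TAU\succeq U^TA^*U$, so $\lambda_k(A)\ge\overline\lambda_k$.

A certificate lists at most $p$ free positions and an endpoint for each other position. The coefficients of the characteristic polynomial of $A-tI$ are polynomials of degree at most $n$ in the free entries, computable by interpolation. All roots are real, so by Descartes' rule the signs of the coefficients determine the number of nonnegative eigenvalues. With a fixed number of variables, all sign patterns occurring on a box can be listed in polynomial time [23]. Thus the problem is in NP.

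For $k=1$ and $t=0$, it is NP-hard by [6]. Appending $k-1$ zero rows and columns gives hardness for every $k$. □

The lower endpoint is different. Computing $\underline\lambda_1$ is a semidefinite program, but the next index already encodes arbitrary polynomial systems.

**Theorem 4.2.** *For every fixed $k\ge2$, deciding whether $\underline\lambda_k\le t$ is $\exists\mathbb R$-complete, even if $t=0$ and all intervals are contained in $[0,18]$. The problem is also $\exists\mathbb R$-complete when $k$ is part of the input.*

Completeness for $\exists\mathbb R$ is known for rank-constrained problems; see, e.g., [24]. Here the rank is unrestricted, and only the number of positive eigenvalues is bounded. For $k=2$ this is a completion problem in Lorentz signature, whose structural aspects are studied in [25].

*Proof.* The inequality $\lambda_k(A)\le t$ holds if and only if $tI-A+VV^T=YY^T$ for some $V\in\mathbb R^{n\times(k-1)}$ and $Y\in\mathbb R^{n\times n}$. This proves membership. For hardness it suffices to treat $k=2$ and $t=0$, since we may take a direct sum with the identity matrix of order $k-2$.

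By [26], it is $\exists\mathbb R$-hard to decide solvability of a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$, with all variables in $[\frac12,2]$. For positive $x,y$,
$$xy=1\iff\frac1{1+x}+\frac1{1+y}=1.$$
Introduce a variable equal to $1$ and variables for the sums $1+x$. We obtain variables $x_0,\dots,x_p$, each restricted to a rational interval $I_i\subseteq[\frac12,3]$, where $I_0=\{1\}$. They are subject to relations of two types:
$$\text{(a)}\quad x_a+x_b=x_c,\qquad\qquad\text{(b)}\quad 1/x_a+1/x_b=1/x_c.$$

*Construction.* The matrix has two indices $u_i,v_i$ for each variable, and three indices $g_1,g_2,g_3$ for each relation. We prescribe its entries symmetrically as follows.

- All entries $(u_i,u_j)$ and $(v_i,v_j)$ equal $0$.
- The entry $(u_i,v_i)$ equals $1$, and $(u_i,v_0)$ ranges over $I_i$.
- For each relation, the block on $g_1,g_2,g_3$ is
$$\begin{pmatrix}0&1&1\\1&0&1\\1&1&2\end{pmatrix}.$$
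- For type (a), the entries $(g_1,v_a)$, $(g_2,v_b)$, $(g_3,v_c)$ equal $1$.
- For type (b), the entries $(g_1,u_a)$, $(g_2,u_b)$, $(g_3,u_c)$ equal $1$.
- All other entries range over $[0,18]$.

*From a matrix to a solution.* Suppose that $A\in\mathbf A^S$ has $\lambda_2(A)\le0$. Then $A$ is the Gram matrix of vectors in a real space with a nondegenerate symmetric form $[\cdot,\cdot]$ of signature $(1,n)$. We name the vectors after their indices. In such a space, two orthogonal null vectors are linearly dependent, and a null vector orthogonal to a vector of positive square is zero.

Since $[u_0,v_0]=1$, both $u_0$ and $v_0$ are nonzero. Hence $u_i=x_iu_0$, where $x_i:=[u_i,v_0]\in I_i$. Likewise $v_i$ is a multiple of $v_0$, and $[u_i,v_i]=1$ forces $v_i=v_0/x_i$.

For each relation, $g_1+g_2-g_3$ is orthogonal to $g_1,g_2,g_3$, and so it is null. Since $[g_3,g_3]=2$, it vanishes. For type (a), pairing $g_1+g_2=g_3$ with $v_0$ gives $x_a+x_b=x_c$. For type (b), pairing with $u_0$ gives $1/x_a+1/x_b=1/x_c$.

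*From a solution to a matrix.* Equip $\mathbb R^3$ with the form
$$[(\alpha,\beta,\gamma),(\alpha',\beta',\gamma')]:=\alpha\beta'+\alpha'\beta-2\gamma\gamma',$$
which has signature $(1,2)$. Put $u_i:=(x_i,0,0)$ and $v_i:=(0,1/x_i,0)$. For each relation put $g_3:=g_1+g_2$, where
$$\begin{aligned}\text{(a)}\quad&g_1:=(x_a,0,0),&g_2&:=\big(x_b,\ 1/x_a,\ \sqrt{x_b/x_a}\big),\\ \text{(b)}\quad&g_1:=(0,1/x_a,0),&g_2&:=\big(x_a,\ 1/x_b,\ \sqrt{x_a/x_b}\big).\end{aligned}$$
In both cases $g_1,g_2$ are null and $[g_1,g_2]=1$, and substitution gives all the other prescribed entries. Every vector satisfies $0\le\alpha,\beta\le3$ and $0\le\gamma\le\sqrt{\alpha\beta}$, so all products lie in $[0,18]$. The Gram matrix thus belongs to $\mathbf A^S$ and has at most one positive eigenvalue. □

This limits the possible answers to the characterization problem of [5]. Unless $\mathrm{NP}=\exists\mathbb R$, the condition $\underline\lambda_2\le t$ cannot be expressed as the existence of sign vectors, principal submatrices or other discrete objects of polynomial size that pass a polynomial time test.

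## 5 A tractable case: lower endpoints of a fixed index

In spite of Theorem 4.2, the lower endpoints admit an approximation scheme. The exponent of the input size in its running time depends neither on the index nor on the error.

**Theorem 5.1.** *Given $\mathbf A^S$, $k$ and a rational $\varepsilon\in(0,\frac12]$, one can compute a rational $A\in\mathbf A^S$ with*
$$\underline\lambda_k\le\lambda_k(A)\le\underline\lambda_k+\varepsilon\rho(A^\Delta)$$
*in time $(k/\varepsilon)^{O(k^2/\varepsilon^4)}$ times a fixed polynomial in the input size.*

We first treat the case in which the leading eigenvalues are close together. The algorithm searches for a correction of rank $k-1$ that removes the leading eigenvalues. When a trial correction fails, a dual solution supplies a short list of directions, one of which leads toward the optimal correction. The progress argument is that of the perceptron [27], combined with branching as in [28].

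**Lemma 5.2.** *Suppose that $\lambda_1(A)-\lambda_k(A)\le1$ for all $A\in\mathbf A^S$, and let $\eta\in(0,\frac12]$ be rational. A rational $A\in\mathbf A^S$ with $\lambda_k(A)\le\underline\lambda_k+6\eta$ can be computed in time $(k/\eta)^{O(k^2/\eta^2)}$ times a fixed polynomial in the input size.*

*Proof.* For $V\in\mathbb Q^{n\times(k-1)}$, the minimax theorem gives
$$\min_{A\in\mathbf A^S}\lambda_1(A-VV^T)=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{A\in\mathbf A^S}\operatorname{tr}\big(X(A-VV^T)\big).$$
Both sides are convex programs with efficiently computable Lipschitz objectives. Their feasible sets are bounded and have explicit interior balls in their affine hulls. The ellipsoid method [12] therefore finds feasible rational $A_V$ and $X_V$ with
$$\lambda_1(A_V-VV^T)\le\min_{A\in\mathbf A^S}\operatorname{tr}\big(X_V(A-VV^T)\big)+\eta.\tag{9}$$
For $k=1$ this finishes the proof, so let $k\ge2$.

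*Algorithm.* Put $h:=\eta/\lceil\sqrt k\rceil$. Build a tree of depth $\lceil k/h^2\rceil$ with root $V=0$. At a node $V$, compute $A_V$ and $X_V$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $X_V$, with orthonormal eigenvectors $x_1,\dots,x_n$. The children of $V$ are the matrices
$$V\pm h\,x_ie_j^T,\qquad i\le\min\{n,k/\eta^2\},\quad j\le k-1,$$
where $e_j$ is a coordinate vector. Each is rounded to a fixed dyadic grid, with Frobenius error at most $h^2/(3k)$. Evaluate all $\lambda_k(A_V)$ within $\eta/2$, and return the matrix with the smallest computed value.

The depth is $O(k^2/\eta^2)$, and each node has at most $2k^2/\eta^2$ children. The common grid keeps the bit sizes polynomial. This gives the stated running time.

*Correctness.* It suffices to find a node with $\lambda_k(A_V)\le\underline\lambda_k+5\eta$. Suppose there is none.

Let $A^*$ attain $\underline\lambda_k$, and let $y_1,\dots,y_{k-1}$ be orthonormal leading eigenvectors of $A^*$. Let $V^*$ have the columns $(\lambda_i(A^*)-\underline\lambda_k)^{1/2}y_i$. Then
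$$\lambda_1(A^*-V^*V^{*T})=\underline\lambda_k,\qquad\|V^*\|\le1,\qquad\|V^*\|_F^2\le k-1.$$

Consider a node $V$ for which $R:=V^*-V$ satisfies $\|R\|_F^2\le k$, and write $X=X_V$. Since $VV^T$ has rank below $k$, we have $\lambda_k(A_V)\le\lambda_1(A_V-VV^T)$. Substituting $A^*$ in (9) gives
$$\lambda_k(A_V)\le\underline\lambda_k+\eta+\|X^{1/2}V^*\|_F^2-\|X^{1/2}V\|_F^2\le\underline\lambda_k+\eta+2\|X^{1/2}R\|_F.$$
The last step uses $\|a\|^2-\|b\|^2\le2\|a\|\|a-b\|$ and $\|X^{1/2}V^*\|_F\le1$. By our supposition,
$$\sum_i\mu_i\|R^Tx_i\|^2=\|X^{1/2}R\|_F^2>4\eta^2.$$

Since $\mu_i\le1/i$, the indices $i>k/\eta^2$ contribute at most $(\eta^2/k)\|R\|_F^2\le\eta^2$. So some $i\le k/\eta^2$ has $\|R^Tx_i\|^2>3\eta^2$, and then some $j$ has $|x_i^TRe_j|\ge\frac32h$. For the appropriate sign,
$$\|R\mp h\,x_ie_j^T\|_F^2\le\|R\|_F^2-2h^2.$$
Rounding increases the left side by at most $2\sqrt k\,h^2/(3k)+h^4/(9k^2)\le h^2$.

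Thus some child is closer to $V^*$ by at least $h^2$ in squared distance. Following such children from the root to the last level makes the squared distance negative, a contradiction. □

*Proof of Theorem 5.1.* After a rational scaling and shift, we may assume that $\frac12\le\rho(A^\Delta)\le1$ and $|\lambda_k(A^c)|\le1$. Put $\theta:=\varepsilon/8$ and $M:=3+1/\theta$. Let $j<k$ be the number of eigenvalues of $A^c$ above $M$. Let $C$ arise from $A^c$ by replacing these eigenvalues with $M$.

We claim that every symmetric $B$ with $|B|\le A^\Delta$ satisfies
$$\lambda_k(A^c+B)-\theta\le\lambda_k(C+B)\le\lambda_k(A^c+B).\tag{10}$$
The right inequality follows from $C\preceq A^c$. For the left one, let $K$ be the compression of $A^c+B$ to the span of the other $n-j$ eigenvectors of $A^c$. It is also the compression of $C+B$. By interlacing and $\|B\|\le1$,
$$\lambda_k(A^c+B)\le\lambda_{k-j}(K)\le\lambda_k(A^c)+1\le2.$$
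Bound the off-diagonal block of $B$ using $2|x^TBy|\le\|x\|^2/\theta+\theta\|y\|^2$. In an eigenbasis of $A^c$, this gives
$$C+B\succeq(M-1-1/\theta)I_j\oplus(K-\theta I)=2I_j\oplus(K-\theta I).$$
Hence $\lambda_k(C+B)\ge\lambda_{k-j}(K)-\theta$, which proves (10).

Compute a rational symmetric $C'$ with $\|C'-C\|\le\theta$. For all admissible $B$, we have $\lambda_1(C'+B)-\lambda_k(C'+B)\le M+4$. Divide the center $C'$ and the radius $A^\Delta$ by $M+4$, and apply Lemma 5.2 with
$$\eta:=\frac{\theta}{6(M+4)}=\Theta(\varepsilon^2).$$
We obtain an admissible $B$ that minimizes $\lambda_k(C'+B)$ up to an additive error $\theta$. By (10),
$$\lambda_k(A^c+B)\le\lambda_k(C'+B)+2\theta\le\underline\lambda_k+4\theta\le\underline\lambda_k+\varepsilon\rho(A^\Delta).\qquad\square$$

By Corollary 2.6, the dependence on $k$ in Theorem 5.1 cannot be made polynomial for any fixed $\varepsilon<1/2$, unless P = NP.

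## 6 Conclusion

Unless P = NP, the threshold for approximating all eigenvalue endpoints of a symmetric interval matrix is radius error $1/2$, the value given by Weyl's inequality. A better constant guarantee therefore requires a restriction on the index or on the matrix. For a fixed index $k\ge2$, exact and approximate computation rank the two endpoints in opposite order. The decision problem for the upper endpoint is in NP, but under ETH this endpoint has no approximation scheme. The decision problem for the lower endpoint is $\exists\mathbb R$-complete, but this endpoint has one.

We have not determined the exact threshold for $\overline\lambda_k$ at an individual fixed $k\ge2$; under ETH it lies between $\frac12(1-1/\sqrt k)$ and $\frac12$. For the mid+rad error with $k$ in the input, our bounds are $1/3$ and $1/2$. It would also be of interest to replace ETH by P ≠ NP in Theorem 3.1.
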